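# Boosting by Majority on a Finite Space When the Edge Is Small

Claude

*Autonomous unpublished manuscript*

We determine how many calls to a weak learning algorithm are needed to label all $N$ points of a sample correctly by a majority vote with non-negative weights. If the weak hypotheses are binary and their guaranteed edge $\gamma$ is at most $N^{-1/2-\delta}$, for a fixed $\delta>0$, the answer is $\Theta(N\min\{\log(1/\gamma),\,N\log N\})$. Our main contribution is the lower bound, which also holds for randomized boosting algorithms. The same construction shows that learning a threshold gate with $N$ Boolean inputs from counterexamples, with threshold gates as hypotheses, takes $\Theta(N^2\log N)$ queries. This closes the gap between the upper and lower bounds of Maass and Turán. If every hypothesis must receive the same weight, as in Freund's majority-vote game, we show that the number of calls for a sufficiently small edge is $N^{(1/2+o(1))N}$.

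## 1. INTRODUCTION

A boosting algorithm presents a weak learner with a sequence of distributions. For each one it receives a hypothesis whose accuracy is at least $1/2+\gamma$, and at the end it combines the hypotheses by a vote. The number $\gamma$ is called the *edge*. Freund [Fre95] analyzed this process as a game and showed that about $(\ln N)/2\gamma^2$ iterations make the vote correct on all of $N$ points. He proved that his strategy is optimal on spaces that can be divided indefinitely. He also remarked that some improvement should be possible on finite spaces. The finite case underlies both his algorithm for boosting by sub-sampling and his constructive proof of a theorem on majority gates, found independently by Goldmann *et al.* [GHR92].

Earlier lower bounds concern spaces that are large compared with $1/\gamma$. Schapire [Sch01] showed that a generalization of Freund's strategy is essentially optimal when there are many points. Klein and Young [KY99] and Grønlund *et al.* [GLM19] bounded the number of hypotheses in a vote whose margin is nearly optimal. Arguments about the size of the vote cannot give more than a linear bound, because by Carathéodory's theorem a vote never needs more than $N+1$ distinct hypotheses.

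In this paper we study edges below $1/\sqrt N$, where finding the hypotheses takes many more calls than the vote has members. We allow the booster to choose non-negative weights at the end. Equivalently, it may connect each hypothesis to the majority gate any number of times, including zero. The center-of-gravity method [Lev65, New65] then succeeds with $O(N\log(1/\gamma))$ calls. Because the hypotheses are binary, a rounding argument gives $O(N^2\log N)$ calls for every positive edge. We show that the smaller of these two bounds is optimal whenever $\gamma\le N^{-1/2-\delta}$.

For oracles that return arbitrary real vectors, lower bounds of the form $N\log(1/\gamma)$ are classical [NY83]. They hide a point and reveal about one bit of it per call. With binary hypotheses this method stops at $N^2$. A hidden distribution matters only through the threshold function that it defines on $\{-1,1\}^N$, and there are only $2^{O(N^2)}$ such functions.

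The same obstacle appears in on-line learning. Maass and Turán [MT94] proved that learning a threshold gate from counterexamples, using threshold gates as hypotheses, takes $\Omega(N^2)$ and $O(N^2\log N)$ queries. We know of no later improvement of either bound. Our construction shows that their upper bound is tight. With unrestricted hypotheses the halving algorithm [Lit88] needs only $O(N^2)$ queries, so the restriction to threshold gates costs a factor of order $\log N$.

The construction combines two ideas. The first is to make the booster carry out $\Theta(N)$ binary searches, of which all but one are decoys. The decoys leave no trace in the hidden distribution, so they can be used again at $\Theta(N)$ successively smaller scales. This builds on Angluin's lower bound for learning singletons [Ang88].

The second idea gives each search $\Theta(\log N)$ steps. This requires coefficients of order $\sqrt N$, which we simulate with coefficients $0,\pm1$ by using the lines of a finite plane. The closest earlier constructions that we know are the threshold gates with large weights of Håstad [Hås94] and of Alon and Vu [AV97].

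The paper is organized as follows. In Section 2 we define the game and give a weighting strategy. We prove its optimality in Subsection 2.1 and treat equal weights in Subsection 2.2. In Section 3 we restate the results for boosting algorithms. In Section 4 we apply the construction to threshold gates and to linear inequalities, and in Section 5 we list some open problems. The appendixes contain a table of notation and the proof of one lemma.

## 2. THE MAJORITY-VOTE GAME ON A FINITE SPACE

Let $\Delta$ be the set of probability vectors on $\{1,\dots,N\}$. Fix $0<\gamma\le1/2$. Iteration $t$ of Freund's game has two steps:

1. The *weightor* picks $w_t\in\Delta$.
2. The *chooser* picks $z_t\in\{-1,1\}^N$ such that $w_t\cdot z_t\ge2\gamma$.

Thus the points on which $z_t$ is $+1$ have weight at least $1/2+\gamma$.

In the *weighted* game the weightor wins as soon as there are $c_t\ge0$ for which every coordinate of $\sum_t c_tz_t$ is positive. In the *unweighted* game all the $c_t$ must equal 1. We denote by $M(N,\gamma)$ and $K(N,\gamma)$, respectively, the least number of iterations within which the weightor can force a win.

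For a non-empty set $Z\subseteq\{-1,1\}^N$, define

$$\operatorname{val}(Z)=\min_{u\in\Delta}\max_{z\in Z}\,u\cdot z .$$

By the minimax theorem, $\operatorname{val}(Z)\ge\theta$ if and only if some convex combination of $Z$ has all coordinates at least $\theta$. Hence the weightor has not yet won the weighted game if and only if there is a non-zero $u\ge0$ with $u\cdot z_t\le0$ for all the moves so far. We call such a vector a *witness*.

**THEOREM 2.1.** *For all $N\ge2$ and $0<\gamma\le1/2$,*

$$M(N,\gamma)\le1+2.2\,N\min\Big\{\ln\frac1{2\gamma},\ \frac{N+1}2\ln(N+1)\Big\}.$$

We first show that the weightor can enforce a minimal edge by a suitable rounding of its weights. The lemma is in the spirit of Frank and Tardos [FT87]. Put $\theta_N=(N+1)^{-(N+1)/2}$.

**LEMMA 2.2.** *For every $w\in\Delta$ there is $w'\in\Delta$ such that every $z\in\{-1,1\}^N$ with $w'\cdot z>0$ satisfies $w\cdot z\ge\theta_N$.*

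*Proof.* For any $Z$, the number $\operatorname{val}(Z)$ is the minimum of $v$ subject to $u\in\Delta$ and $u\cdot z\le v$ for $z\in Z$. This program has $N+1$ variables, coefficients in $\{0,\pm1\}$, and an optimal vertex. By Cramer's rule and Hadamard's inequality, its value is a fraction with denominator at most $1/\theta_N$.

Now take $Z=\{z:w\cdot z<\theta_N\}$. Its value is less than $\theta_N$, and so it is at most zero. Let $w'$ attain the minimum. ∎

*Proof of Theorem 2.1.* Let $\theta=\max\{2\gamma,\theta_N\}$. By announcing $w'$ in place of $w$ if necessary, the weightor can ensure that the answer to $w$ satisfies $w\cdot z\ge\theta$. Define

$$P_t=\{u\in\Delta:\ u\cdot z_i\le\theta\text{ for all }i\le t\},$$

and let $w_{t+1}$ be the center of gravity of $P_t$.

Suppose that the weightor has not won after $t$ iterations, so that none of the $z_i$ is a constant vector. Grünbaum's theorem [Grü60] states that a hyperplane through the center of gravity of a convex body leaves at most a fraction $1-1/e$ of the volume on either side. Hence $\operatorname{vol}P_t\le(1-1/e)^t\operatorname{vol}\Delta$.

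On the other hand, there is a witness $u\in\Delta$, and $P_t$ contains $(1-\theta)u+\theta\Delta$. Therefore $\theta^{N-1}\le(1-1/e)^t$, which gives $t\le2.2N\ln(1/\theta)$. ∎

### 2.1. Optimality of the Weighting Strategy

We call a chooser *stationary* if its move is a fixed function of the current weight vector. The following is our main result.

**THEOREM 2.3.** *For every $\delta>0$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $0<\gamma\le N^{-1/2-\delta}$. For every weightor, deterministic or randomized, there is a stationary chooser against which the expected length of the weighted game is at least*

$$c\,N\min\{\ln(1/\gamma),\ N\ln N\}.$$

We begin by enlarging the chooser's set of moves in two steps. We then define its strategy and prove three lemmas about it. Throughout, $N\ge1536$, and $q=4^k$ is the largest power of 4 with $6q^2\le N$. Thus $q\ge16$, $q^2>N/96$, and $k=\Theta(\log N)$.

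*Ternary moves.* A vector is *ternary* if its entries lie in $\{0,\pm1\}$. Suppose that $2d\le N$, and assign to each coordinate $p$ of $\mathbb R^d$ its own two indices $p',p''\in\{1,\dots,N\}$. Call the other indices *spare*. For $w\in\mathbb R^N$, put $\bar w(p)=w(p')+w(p'')$.

Given $w$ and a ternary $v\in\mathbb R^d$, define $z_w(v)\in\{-1,1\}^N$ as follows.

- If $v(p)\ne0$, both $p'$ and $p''$ receive $v(p)$.
- If $v(p)=0$, the index with the larger entry of $w$ receives $+1$ and the other receives $-1$. Ties go to $p'$.
- A spare index $i$ receives $+1$ if $w(i)\ge0$, and $-1$ otherwise.

For $u\in\mathbb R^d$, let $\tilde u\in\mathbb R^N$ equal $u(p)/2$ on $p'$ and $p''$, and zero on the spare indices. Then

$$w\cdot z_w(v)\ \ge\ \bar w\cdot v+\sum_{i\text{ spare}}|w(i)|,\qquad \tilde u\cdot z_w(v)=u\cdot v. \tag{1}$$

*Large coefficients.* The affine plane over the field with $q$ elements has $q^2$ points and $q^2+q$ lines. Each line has $q$ points, each point lies on $q+1$ lines, and two distinct points lie on exactly one common line. We use one coordinate for each point and one for each line, so that $d=2q^2+q$. The name of a coordinate also denotes its unit vector. For each line $\ell$, define the ternary vector

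$$g_\ell=\ell-\sum_{p\in\ell}p .$$

**LEMMA 2.4.** *Let $p_1,p_2,p_3$ be distinct points, let $c_1,c_2\in\{0,\dots,q\}$, and let $c_3\in\{0,1\}$. Then $y=c_1p_1-c_2p_2-c_3p_3$ can be turned into a ternary vector by adding at most $2q$ vectors of the form $\pm g_\ell$.*

*Proof.* Choose a set $A_1$ of $c_1$ lines through $p_1$ that avoid $p_3$, and a set $A_2$ of $c_2$ lines through $p_2$. Put $y_i=c_ip_i+\sum_{\ell\in A_i}g_\ell$ for $i=1,2$.

The entry of $y_i$ at $p_i$ is zero, and every other point lies on at most one line of $A_i$. So $y_i$ has entries in $\{0,-1\}$ on points and in $\{0,1\}$ on lines. Moreover, $y_1$ is zero at $p_3$. It follows that $y_1-y_2-c_3p_3$ is ternary. ∎

We fix one such ternary vector for each $y$ and denote it by $\operatorname{lift}(y)$.

*The strategy.* Put $m=q^2/8$ and let $1\le S\le m$ be an integer. Since $2m+3S+1\le q^2$, we can name distinct points

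$$a_1,b_1,\ \dots,\ a_m,b_m\qquad\text{and}\qquad r_0,\dots,r_{3S}.$$

The pairs $(a_i,b_i)$ carry the binary searches, and the points $r_j$ fix the scales.

Before the game the chooser draws a *secret*, which has two independent parts:

- a uniformly random sequence $i_S,i_{S-1},\dots,i_1$ of distinct elements of $\{1,\dots,m\}$;
- independent uniform bits $\sigma_{s,i,j}$, for $1\le s\le S$, $1\le i\le m$, and $1\le j\le k$.

Let $L_s=\{1,\dots,m\}\setminus\{i_S,\dots,i_{s+1}\}$. In stage $s$ the pair $i_s$ is the real one, and the other pairs of $L_s$ are decoys.

Let $I_{s,i,0}=[0,q]$. Let $I_{s,i,j}$ be the first quarter of $I_{s,i,j-1}$ if $\sigma_{s,i,j}=0$, and its last quarter otherwise. All these intervals have integer endpoints and length at least 1. The chooser's moves come from the procedure in Fig. 1.

---

**Procedure Reply**

**Input:** $x\in\mathbb R^d$ and $\theta>0$. **Output:** a ternary vector, or failure. All choices are resolved in a fixed order.

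1. If $v\cdot x\ge\theta$ for some $v=\pm g_\ell$, return $v$.
2. If $y\cdot x\ge3q\theta$ for some $y=\pm(r_{j+1}-qr_j)$, return $\operatorname{lift}(y)$.
3. If $x(p)-x(r_{3S})\ge\theta$ for some point $p$, return $p-r_{3S}$.
4. For $s=S,S-1,\dots,1$, put $\tau=r_{3s-2}$ and do the following.
   - (a) Let $v=r_{3s}-\sum_{i\in L_s}b_i$. If $v\cdot x\ge\theta$, return $v$.
   - (b) Choose $i\in L_s$ with the largest $x(b_i)$, and put $\rho=q\,x(a_i)/x(b_i)$.
   - (c) For $j=1,\dots,k$, let $\mu$ be the midpoint of $I_{s,i,j-1}$, read $\sigma_{s,i,j}$, and write $I_{s,i,j}=[\alpha,\beta]$.
     - If $\rho\ge\mu$ and the bit is 0, return $\operatorname{lift}(qa_i-\beta b_i-\tau)$.
     - If $\rho<\mu$ and the bit is 1, return $\operatorname{lift}(\alpha b_i-qa_i-\tau)$.
   - (d) Test whether $i=i_s$. If not, return $b_i-\tau$.
5. Fail.

FIG. 1. The chooser's procedure. It keeps no state between calls.

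---

An input is *admissible* if $x(r_0)\ge8\theta$, or if the sum of the entries of $x$ is at least $42q^{3S+3}\theta$. The next three lemmas show that the replies are legal, that they have a common witness, and that causing a failure takes a long time.

**LEMMA 2.5.** *On an admissible input* **Reply** *is well defined, and any vector $v$ that it returns satisfies $v\cdot x\ge\theta$.*

*Proof.* The claim is immediate for steps 1, 3, and 4(a). Once step 1 has been passed, $|g_\ell\cdot x|<\theta$ for all $\ell$. By Lemma 2.4,

$$y\cdot x\ge3q\theta\quad\text{implies}\quad\operatorname{lift}(y)\cdot x\ge\theta. \tag{2}$$

This covers step 2.

Suppose that step 4 is reached, and put $\lambda_j=x(r_j)/q^j$. Since step 2 was passed, $|\lambda_{j+1}-\lambda_j|<3\theta q^{-j}$. Summing, we get

$$|\lambda_j-\lambda_0|<4\theta\quad\text{for all }j. \tag{3}$$

We claim that $\lambda_0\ge8\theta$. Otherwise (3) gives $x(r_{3S})<12\theta q^{3S}$. Step 3 then gives $x(p)<13\theta q^{3S}$ for every point, and step 1 gives $x(\ell)<14\theta q^{3S+1}$ for every line. As $d\le3q^2$, the entries of $x$ sum to less than $42q^{3S+3}\theta$, and the input is not admissible.

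By (3), every $\lambda_j$ now lies strictly between $\lambda_0/2$ and $3\lambda_0/2$. In stage $s$ we therefore have

$$x(\tau)>4q\theta,\qquad x(r_{3s})>q^2x(\tau)/3 .$$

If step 4(a) is passed, then

$$\sum_{i\in L_s}x(b_i)>\frac{q^2x(\tau)}3-\theta\ge\frac{q^2x(\tau)}4=2m\,x(\tau).$$

So the index chosen in step 4(b) has $x(b_i)>2x(\tau)>0$. In particular $\rho$ is defined, and

$$x(b_i)-x(\tau)>4q\theta. \tag{4}$$

This covers step 4(d).

In the first case of step 4(c) we have $\rho-\beta\ge\mu-\beta\ge1$, and so

$$(qa_i-\beta b_i-\tau)\cdot x=(\rho-\beta)\,x(b_i)-x(\tau)>4q\theta$$

by (4). In the second case $\alpha-\rho\ge1$, and the same bound holds for $\alpha b_i-qa_i-\tau$. Now apply (2). ∎

**LEMMA 2.6.** *For every secret there is a vector $u\ge0$ with $u(r_0)=1$ such that $u\cdot v\le0$ for every $v$ that* **Reply** *can return.*

*Proof.* Let $\alpha_s$ be the left endpoint of $I_{s,i_s,k}$. Define

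$$u(r_j)=q^j,\qquad u(b_{i_s})=q^{3s},\qquad u(a_{i_s})=\alpha_sq^{3s-1}.$$

Let $u$ be zero on the other points, and put $u(\ell)=\sum_{p\in\ell}u(p)$. Then $u\cdot g_\ell=0$ for all $\ell$, so $u\cdot\operatorname{lift}(y)=u\cdot y$.

The vectors of steps 1 and 2 are orthogonal to $u$. The claim holds for step 3 because no point has weight above $q^{3S}$. It holds for step 4(a) because $i_s\in L_s$.

Consider steps 4(c) and 4(d) in stage $s$. If $i=i_s$, only step 4(c) can return a vector. In this case $q\,u(a_i)=\alpha_su(b_i)$, and $\alpha\le\alpha_s\le\beta$ because the intervals are nested. So both vectors of step 4(c) have a negative product with $u$.

If $i\ne i_s$, then either $i=i_{s'}$ for some $s'<s$, or $u(a_i)=u(b_i)=0$. In both cases

$$q\,u(a_i)\le q^{3s-2}=u(\tau)\qquad\text{and}\qquad q\,u(b_i)\le u(\tau).$$

Since $0\le\alpha,\beta\le q$, all three possible vectors have a non-positive product with $u$. ∎

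**LEMMA 2.7.** *Suppose that a randomized algorithm learns about the secret only through admissible calls to* **Reply***, and that it causes a failure with probability 1. The expected number of calls up to the first failure, over the secret and the algorithm's coins, is at least $Skq^2/64$.*

*Proof.* Let $R$ be the number of distinct bits read up to the first failure. When a bit is read for the first time, it is uniform given everything that has happened before. At that moment $\rho$ and $\mu$ are determined, so exactly one of its two values ends the call. The expected number of calls that end at a newly read bit is therefore $E[R]/2$.

It remains to bound $E[R]$. Fix $s$, and condition on the coins, on all the bits, and on $i_S,\dots,i_{s+1}$. The index $i_s$ is then uniform on $L_s$. No stage below $s$ is entered before a test in step 4(d) of stage $s$ has succeeded. Until then, the run depends on $i_s,\dots,i_1$ only through the negative outcomes of these tests.

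Consequently the distinct indices are tested in a fixed order until $i_s$ is found. A failure requires that $i_s$ be found, so the expected number of indices tested is $(|L_s|+1)/2$. An index $i$ is tested only after all $k$ bits $\sigma_{s,i,j}$ have been read. Since $|L_s|=m-S+s$ and $S\le m$,

$$E[R]\ge\frac k2\sum_{s=1}^S(m-S+s)\ge\frac{kSm}4=\frac{Skq^2}{32}.\qquad∎$$

For $\gamma>N^{-3}$ a standard search at one scale suffices, as in [NY83]. The proof of the following lemma is given in Appendix B.

**LEMMA 2.8.** *Let $1\le k'\le k$ be an integer and let $0<\theta\le4^{-k'-1}/q$. There are a procedure and a non-zero vector $u\ge0$ in $\mathbb R^{3q^2}$, both determined by a finite random secret, with the following properties. Given a probability vector $x$, the procedure either fails or returns a ternary $v$ with $v\cdot x\ge\theta$ and $v\cdot u\le0$. An algorithm that causes a failure with probability 1 makes at least $q^2k'/2$ calls on average.*

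*Proof of Theorem 2.3.* Put $\theta=2\gamma$. Suppose first that $\gamma\le N^{-3}$, and let

$$S=\min\Big\{m,\ \Big\lfloor\frac{\ln(1/\gamma)}{3\ln N}\Big\rfloor\Big\}\ge1 .$$

Then $42q^{3S+3}\theta\le84(q^2/N)^{3S}\le84/216<1$, so every probability vector is admissible.

Given $w\in\Delta$, let $\omega$ be the weight of the indices that are not spare. The chooser calls **Reply** with $x=\bar w/\omega$, or with the uniform vector if $\omega=0$. If $v$ is returned, it plays $z_w(v)$. By (1) and Lemma 2.5,

$$w\cdot z_w(v)\ge\omega\theta+(1-\omega)\ge\theta,$$

so the move is legal. If **Reply** fails, the chooser plays $(1,\dots,1)$. Each secret thus defines a stationary chooser.

By (1) and Lemma 2.6, $\tilde u$ is a witness until the first failure. If for some secret the weightor has a positive probability of never winning, we are done. Otherwise Lemma 2.7 gives a secret for which the expected length of the game is at least

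$$Skq^2/64=\Omega\big(N\min\{N\ln N,\ \ln(1/\gamma)\}\big).$$

Now suppose that $N^{-3}<\gamma\le N^{-1/2-\delta}$. We argue in the same way, using Lemma 2.8 with $k'=\min\{k,\lfloor\log_4(N^\delta/8)\rfloor\}$. For large $N$ its hypotheses hold, because $q\le\sqrt N$. The resulting bound is $\Omega(N\ln N)$, with a constant that depends on $\delta$. This suffices, since $\ln(1/\gamma)<3\ln N$. ∎

### 2.2. The Game with Equal Weights

In the unweighted game the number of iterations also stays bounded as $\gamma\to0$, but the bound is much larger.

**THEOREM 2.9.** *There is a constant $C$ such that, for every $N\ge2$:*

- *$K(N,\gamma)\le N^{N/2}2^{CN}$ for all $\gamma$;*
- *$K(N,\gamma)\ge N^{N/2}2^{-CN}$ for all $\gamma$ that are sufficiently small in terms of $N$.*

*Proof.* By Lemma 2.2 the weightor can ensure that $w_t\cdot z_t\ge\theta_N$. It keeps a reserve $c:\{-1,1\}^N\to[0,1]$, initially zero, and maintains a decomposition

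$$\sum_{i\le t}z_i=y+\sum_zc(z)\,z,$$

in which every coordinate of $y$ is at least $\theta_N\big(t-\sum_zc(z)\big)$.

Suppose that the support of $c$ has value at least $\theta_N$. Then it has a convex combination whose coordinates are all at least $\theta_N$. The weightor moves the largest possible multiple of this combination from the reserve to $y$. This preserves the decomposition and shrinks the support. After finitely many such transfers there is a $w\in\Delta$ with $w\cdot z<\theta_N$ on the whole support.

The weightor plays this $w$. The answer $z$ lies outside the support, and the weightor sets $c(z)=1$. After $t$ iterations every coordinate of $\sum_iz_i$ is at least $\theta_N(t-2^N)-2^N$. This is positive once $t>2^N(1+1/\theta_N)$, which proves the upper bound.

For the lower bound we use the following theorem [Hås94, AV97]. For every $n$ there is a threshold function of $n$ Boolean variables, every integer realization of which has a weight of magnitude at least $n^{n/2}2^{-O(n)}$.

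Take $n=N-1$, treat the threshold as one more weight, perturb the weights slightly, and negate variables as needed. We obtain $u>0$, orthogonal to no vertex of the cube, with the following property. Every integer vector that has a positive product with all members of $Z^+=\{z:u\cdot z>0\}$ has an entry of magnitude at least $N^{N/2}2^{-O(N)}$. Let

$$\eta=\max_{w\in\Delta}\min_{z\in Z^+}w\cdot z>0,$$

and let $w^*$ attain the maximum. Rounding $Nw^*/\eta$ to the nearest integer vector changes each product by at most $N/2$, so the products stay positive. Hence $1/\eta\ge N^{N/2}2^{-O(N)}$.

By duality and complementary slackness there is a distribution on $\{z\in Z^+:w^*\cdot z=\eta\}$ whose mean equals $\eta$ on the support of $w^*$. In each of these vectors, change the entries outside that support to $+1$. The resulting set has value at least $\eta$, so the chooser can always play from it when $2\gamma\le\eta$. Then $w^*\cdot\sum_{i\le t}z_i=t\eta$. A win requires every coordinate of the sum to be at least 1, and so $t\ge1/\eta$. ∎

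## 3. BOOSTING A WEAK LEARNER ON A FINITE SAMPLE

Let $f$ be a $\pm1$-valued concept on $N$ instances. We regard **WeakLearn** as an oracle. It receives a distribution on the instances and returns some binary hypothesis whose error is at most $1/2-\gamma$. A *voting booster* must output a majority vote that agrees with $f$ on all the instances. The vote is over hypotheses that the booster has received, with non-negative weights. Freund's algorithm $\mathbf B_{\rm Samp}$ and his construction of a majority gate [Fre95, Theorem 2.6] both produce votes of this kind.

**COROLLARY 3.1.** *Fix $\delta>0$. For large $N$ and $0<\gamma\le N^{-1/2-\delta}$, the optimal worst-case number of calls made by a voting booster is $\Theta(N\min\{\log(1/\gamma),N\log N\})$. The lower bound also holds for the expected number of calls of a randomized booster, even when* **WeakLearn** *is deterministic and has no memory.*

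*Proof.* Identify a hypothesis $h$ with the vector of products $h(x)f(x)$. Voting boosters become weightors in the weighted game, and stationary choosers become deterministic weak learners. Apply Theorems 2.1 and 2.3. ∎

The upper bound counts calls only, and we make no claim about running time.

The restriction to non-negative weights is essential. If negative weights are allowed, $N$ calls suffice, by the totally corrective idea of Kivinen and Warmuth [KW99]. As long as the span of the previous moves contains no positive vector, Gordan's theorem gives a $w\in\Delta$ orthogonal to all of them. The answer to $w$ then enlarges the span. For a sufficiently small edge we thus have three different costs:

| Weights of the vote | Number of calls |
|---|---|
| arbitrary real | at most $N$ |
| non-negative | $\Theta(N^2\log N)$ |
| all equal | $N^{(1/2+o(1))N}$ |

## 4. EXTENSIONS

### 4.1. Learning a Threshold Gate

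A *threshold gate* is a function on $\{-1,1\}^N$ that accepts $z$ exactly when $w\cdot z\ge\theta$, for some real $w$ and $\theta$. In learning with equivalence queries [Ang88], the learner repeatedly proposes a gate. Unless the proposal equals the target gate, a teacher returns an input on which the two differ. Maass and Turán [MT94] proved that $O(N^2\log N)$ queries suffice for every target and every teacher.

**THEOREM 4.1.** *For every learner whose proposals are threshold gates, deterministic or randomized, there are a target gate and a deterministic teacher for which the expected number of queries is $\Omega(N^2\log N)$. Hence the optimal number of queries is $\Theta(N^2\log N)$.*

*Proof.* Use the construction of Subsection 2.1 with $S=m$, and add seven coordinates $o_1,\dots,o_7$. There is room for them, since $2(2q^2+q+7)\le6q^2$. Extend the vector of Lemma 2.6 by $u(o_j)=1/8$. The target accepts $z$ exactly when $\tilde u\cdot z>0$. This is a threshold gate, because the cube is finite.

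Fix a representation $(w,\theta)$ of each gate. Given a proposal, the teacher puts $x=\bar w$ and uses the first case that applies.

1. Suppose that $\theta\le0$. By (1), the proposal accepts $z_w(0)$ and the target rejects it. The teacher returns this input.

2. Suppose that $x\cdot v<\theta$ for one of the eight vectors $o_1,\dots,o_7$ and $r_0-\sum_jo_j$. Each of them has $u\cdot v=1/8$. Let $z=-z_w(-v)$. By (1), $w\cdot z\le x\cdot v<\theta$ and $\tilde u\cdot z>0$. The teacher returns $z$.

3. Otherwise $x(r_0)\ge8\theta>0$, so the restriction of $x$ to the original coordinates is admissible. The teacher calls **Reply**. If a vector $v$ is returned, the teacher pads it with zeros and returns $z_w(v)$. By (1) and Lemmas 2.5 and 2.6, the proposal accepts this input and the target rejects it. If **Reply** fails, the teacher returns the first counterexample in a fixed order, if there is one.

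The answers in cases 1 and 2 do not depend on the secret. Thus, up to the first failure, the learner sees the secret only through **Reply**. Proposing the target necessarily causes a failure, since no counterexample exists.

We may assume that the learner finds every target with probability 1. Lemma 2.7 then gives a secret for which the expected number of queries is at least $mkq^2/64=kq^4/512=\Omega(N^2\log N)$. ∎

The proof uses at most $(m2^k)^m=2^{O(N\log N)}$ different targets. The halving algorithm therefore learns this family with $O(N\log N)$ unrestricted hypotheses, a saving of a factor of order $N$.

### 4.2. Systems of Linear Inequalities

The lower bound also applies to a problem whose output is a single bit. Let $Z\subseteq\{-1,1\}^N$ be unknown. Given $w\in\Delta$, a *separation oracle* returns some $z\in Z$ with $w\cdot z>0$, or reports that there is none.

**COROLLARY 4.2.** *The optimal deterministic algorithm for deciding whether some $u\in\Delta$ satisfies $u\cdot z\le0$ for all $z\in Z$ makes $\Theta(N^2\log N)$ oracle calls in the worst case.*

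*Proof.* Run the strategy of Theorem 2.1 with the rounding of Lemma 2.2, which needs only positive products. Within $O(N^2\log N)$ calls it finds either a solution or an infeasible subsystem.

For the lower bound, answer the calls by the chooser of Theorem 2.3, with $\gamma$ so small that $S=m$. If a failure occurs for every secret, Lemma 2.7 gives the claim. Otherwise the algorithm halts, for some secret, having received a set $Z_0$ of answers that has a witness. These answers are consistent with the feasible system $Z_0$ and with the infeasible system $Z_0\cup\{(1,\dots,1)\}$. So the algorithm errs on one of them. ∎

## 5. SUMMARY AND OPEN PROBLEMS

For $\gamma\le N^{-1/2-\delta}$ we have determined, up to a constant factor, how far the number of calls in boosting by majority can be reduced on $N$ points when the vote may use non-negative weights. The cost grows like $N\log(1/\gamma)$ until $\gamma=N^{-\Theta(N)}$, and then stays at $N^2\log N$.

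Our chooser returns a hypothesis that has the promised edge, but not necessarily the best one in a fixed class. We do not know whether the lower bound survives when the weak learner must return the best one. The constants in our upper and lower bounds are also far apart, and it would be interesting to find the leading constant in Theorem 4.1.

## APPENDIX A: SUMMARY OF NOTATION

| Symbol | Meaning |
|---|---|
| $N,\ \gamma$ | size of the space, and the edge |
| $w,\ z$ | moves of the weightor and the chooser |
| $x,\ v$ | input and ternary output of **Reply** |
| $u,\ \tilde u$ | the witness, in $\mathbb R^d$ and in $\mathbb R^N$ |
| $q=4^k$ | order of the plane; $k$ is the depth of each search |
| $m,\ S$ | number of pairs and number of stages |
| $L_s,\ i_s$ | pairs in play in stage $s$, and the real pair among them |

## APPENDIX B: PROOF OF LEMMA 2.8

Let $n=q^2$, and let $H$ be a Hadamard matrix of order $n$. Use $3n$ coordinates $p_l^+,p_l^-,e_l$, for $1\le l\le n$, and define the ternary vectors

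$$h_i=\sum_lH_{il}(p_l^+-p_l^-),\qquad v_0=\sum_l(p_l^++p_l^--e_l).$$

The secret consists of $nk'$ uniform bits. As in Subsection 2.1, they define nested intervals $[0,q]=I_{i,0}\supset\dots\supset I_{i,k'}$ for each $i\le n$.

Let $c_i$ be the left endpoint of $I_{i,k'}$, and put $y=H^{-1}c$. Then $\|y\|_1\le\sqrt n\,\|y\|_2=\|c\|_2\le n$. Define $u(p_l^\pm)=\max\{\pm y_l,0\}$ and $u(e_l)=1$. We have $u\cdot h_i=c_i$ and $u\cdot v_0\le0$.

Given $x$, the procedure returns $v_0$ if $v_0\cdot x\ge\theta$. Otherwise $B=\sum_lx(e_l)>(1-\theta)/2\ge1/4$. The procedure then goes through $i=1,\dots,n$ and, for each $i$, through $j=1,\dots,k'$. Let $\rho=n(h_i\cdot x)/B$, let $\mu$ be the midpoint of $I_{i,j-1}$, and write $I_{i,j}=[\alpha,\beta]$.

- If $\rho\ge\mu$ and $I_{i,j}$ is the first quarter, it returns $h_i$ minus the sum of the $\beta$ vectors $e_l$ with the smallest $x(e_l)$.
- If $\rho<\mu$ and $I_{i,j}$ is the last quarter, it returns the sum of the $\alpha$ vectors $e_l$ with the largest $x(e_l)$, minus $h_i$.

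If nothing is returned, the procedure fails.

In these two cases $v\cdot x$ is at least $(\rho-\beta)B/n$ and $(\alpha-\rho)B/n$, respectively. Both quantities are at least $q4^{-k'}/(4n)\ge\theta$. Also $u\cdot v\le0$, because $\alpha\le c_i\le\beta$.

A failure requires all $nk'$ bits to be read. Each bit ends the current call with probability $1/2$ when it is first read. As in Lemma 2.7, the expected number of calls is at least $nk'/2$. ∎
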